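# Meeting Guarantees in Traffic Shaping: Nearly Tight Bounds for Every Page Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine often promises a minimum number of impressions or clicks to selected items. Sun et al. (2021) turn these promises into a budget-additive objective and obtain constant competitive ratios for relevance and total delivery together. This paper determines how far that result can be strengthened from total delivery to individual promises. Suppose that every page has $b$ slots, the traffic is chosen by an oblivious adversary, and all promises can be kept offline. Call an item served if it falls short of its target by less than a $1/M$ fraction. Among randomized online algorithms that retain a $1-p$ fraction of the optimal relevance in expectation, the best worst-case expected fraction of served items is

$$\exp\Big(-\sqrt{\ln^2(1/p)+\tfrac{2\ln(b+1)}{b}\ln M}\,\Big)$$

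up to a factor $O(\ln^3 M)$, uniformly in $p$ and $b$. For $b\ge\ln M$ it is $\Theta(p/\ln M)$. We construct the hard instances and give a matching algorithm that needs no traffic forecast.

## 1 Introduction

An e-commerce search engine answers each query with a page of items. Users want the page to be relevant, while sellers want exposure. To support new or premium sellers, the platform commonly promises their items a number of impressions or clicks. Traffic shaping is the task of reconciling such requirements with relevance as the queries arrive.

One line of work treats the promises as constraints and learns dual prices from past traffic (Agarwal et al. 2012; Shah, Soni, and Chevalier 2017). This relies on stationarity. Sun et al. (2021) handle adversarial traffic by replacing the constraints with an objective, the total delivery with each item counted up to its target. In the spirit of Esfandiari, Korula, and Mirrokni (2016), their algorithm hands each slot to a random objective. If a share $p$ goes to the guarantees and the rest to relevance, it is $(1-p)$-competitive for relevance and, for large targets, $p(1-e^{-1/p})$-competitive for total delivery. Neither ratio depends on the page size. They ask which business requirements fit this framework and which do not.

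Total delivery, however, says little about whether a promise was kept. Take $M$ single-slot queries, each retrieving one relevant item and one irrelevant item that was promised $M$ impressions. Traffic splitting delivers a fraction $p$ of the target on average, but it keeps the promise with probability only $p^M$.

We ask how many promises can be kept online when all of them can be kept offline. An item is *served* if its relative shortfall is below $1/M$. For integer impression targets of at most $M$, this means that the target is met in full. Let $\alpha^*(p,b,M)$ be the best fraction of items that an algorithm can be sure to serve in expectation on such feasible instances, with $b$ slots per page and relevance ratio $1-p$. Throughout, $p\in(0,1]$, $b\ge1$ and $M\ge2$ are arbitrary, with $b$ and $M$ integers, and

$$L=\ln M,\qquad H=\sqrt{\ln^2(1/p)+\frac{2L\ln(b+1)}{b}}.$$

There are three contributions.

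- First, we determine the trade-off for every page size, up to polylogarithmic factors.

  **Theorem 1.** *With absolute implied constants,*
  $$\Omega(L^{-5/2})\,e^{-H}\le\alpha^*(p,b,M)\le O(L^{3})\,e^{-H}.$$

  The case $b=p=1$ covers online matching with capacities $M$ in a graph where all offline vertices can be saturated. The fraction that can be saturated online is $2^{-\sqrt{2\log_2M}\pm O(\log\log M)}$.

- Second, we determine the trade-off up to a constant factor for large pages.

  **Theorem 2.** *If $b\ge L$, then $\alpha^*(p,b,M)=\Theta(p/L)$, with absolute implied constants.*

  The upper bound $O(p/L)$ holds for all $b$, so no page size gives a ratio independent of $M$. The upper bounds in both theorems persist in the large-target regime of Sun et al.

- Third, one explicit algorithm attains both lower bounds. It uses two deterministic auctions per query and randomizes over items instead of slots. It allows arbitrary click probabilities, targets and item weights.

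The page size therefore matters greatly once individual promises are counted. For constant $p$, Theorem 1 shows that an inverse-polylogarithmic fraction can be served if and only if $b=\Omega(\log M/\log\log M)$. The traffic share matters much less on short pages. For fixed $b$, reducing $p$ from $1$ to $\exp(-L^{1/4})$ costs only a polylogarithmic factor.

Section 2 collects tools and Section 3 states the problem. Section 4 gives the algorithm and Section 5 the hard instances. Section 6 discusses further related work, and Section 7 concludes.

## 2 Preliminaries

**Concave functions.** Let $\Psi$ be continuous, non-decreasing and concave on $[0,\infty)$. We use two standard consequences of concavity.

- **(C1)** The total increase of $\Psi$ over non-overlapping intervals of total length $\ell$ is at most $\Psi(\ell)-\Psi(0)$.
- **(C2)** The difference $\Psi(y+\ell)-\Psi(y)$ is non-increasing in $y$ and subadditive in $\ell$.

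**Oblivious adversary.** The instance is fixed before the algorithm draws its random bits. A guarantee that holds in expectation on every instance also holds on a random instance drawn independently of those bits. Our hardness results use such random instances.

**Abbreviations.** We write

$$k=b+1,\qquad\lambda=\ln(1/p),\qquad s=\sqrt{2L\ln k/b}.$$

Thus $H=\sqrt{\lambda^2+s^2}\le\lambda+s$. Since $\ln(1+x)/x$ is decreasing, $\ln k/b\le\ln2$, and in particular $s^2\le2L$.

## 3 Problem Statement and Formulation

**Notations.** We use the model of Sun et al. with a common page size. Query $j$ reveals a set $N(j)$ of at least $b$ retrieved items, relevance scores $r_{ij}\ge0$ and click probabilities $v_{ij}\in[0,1]$. The algorithm irrevocably displays $b$ distinct items of $N(j)$. Let $S_i$ be the set of queries on which item $i$ is displayed. Each guaranteed item $i\in\mathcal I_c$ has a known target $C_i>0$ and weight $w_i>0$. As in their model, its delivery is $\sum_{j\in S_i}v_{ij}$, and impression guarantees correspond to $v_{ij}=1$.

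There are two objectives.

- **Relevance.** This is $\sum_i\sum_{j\in S_i}r_{ij}$. Its optimum is obtained by displaying the $b$ most relevant items on every page.
- **Served items.** Item $i\in\mathcal I_c$ is served if its delivery exceeds $(1-1/M)C_i$. The objective is the total weight of served items.

**Feasible instances.** An instance is *feasible* if some allocation delivers at least $C_i$ to every $i\in\mathcal I_c$. Some such assumption is necessary. For example, let $b=1$, give $n$ items a target of two impressions, and present one query retrieving all of them, followed by one retrieving a random item. The offline optimum serves one item, while an online algorithm serves $1/n$ in expectation.

**Competitive ratio.** An algorithm is $(1-p,\alpha)$-competitive if, on every feasible instance, its expected relevance is at least $1-p$ times the optimum and its expected served weight is at least $\alpha\sum_iw_i$. It may know $p$, $b$ and $M$. The supremum of the attainable $\alpha$ is $\alpha^*(p,b,M)$.

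## 4 Item Sampling Algorithm

Rescale by setting $a_{ij}=Mv_{ij}/C_i$, which we call the *mass* of query $j$ for item $i$. Every target is now $M$, and an item is served when it receives mass greater than $M-1$. In this section, sums over $i$ range over $\mathcal I_c$.

### 4.1 Two Auctions with a General Potential

The algorithm supports a small random set of *active* items. For each query, a first auction shortlists at most $Wb$ items, where $W\ge2$ is an integer. Usually all active items on the shortlist fit on the page. A second auction chooses $b$ items that take priority when they do not fit. Both auctions ignore which items are active, so their outcomes are deterministic.

Fix a positive, continuous, non-decreasing, concave function $\Psi$. Each item has one counter per auction. With counter value $y$, its *bid* on query $j$ is $w_i[\Psi(y+a_{ij})-\Psi(y)]$. To *charge* it an amount $\tau$ between zero and its bid, we raise the counter by the largest $\xi\in[0,a_{ij}]$ such that $w_i[\Psi(y+\xi)-\Psi(y)]=\tau$. Charging the full bid raises the counter by $a_{ij}$. Ties are broken in a fixed order.

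---

**Algorithm 1: Item Sampling Algorithm (ISA)**

**Input:** $\Psi$, integers $W\ge2$ and $Q\ge1$, and $u_0=\lambda+4$.

Draw $h$ uniformly from $\{u_0,u_0+1,\dots,u_0+Q-1\}$. Make each guaranteed item active independently with probability $q=e^{-h}/(12W)$. Set all counters $y_i,y_i'$ to zero.

When query $j$ arrives:

1. **Shortlist.** If at most $Wb$ guaranteed items are retrieved, let $B_j$ consist of all of them and set $\tau_j=0$. Otherwise they bid using the counters $y_i$. Let $B_j$ be the $Wb$ highest bidders and $\tau_j$ the next highest bid. Charge $\tau_j$ to each member of $B_j$.
2. **Priority.** If $|B_j|\le b$, let $P_j=B_j$. Otherwise the members of $B_j$ bid using the counters $y_i'$. Let $P_j$ be the $b$ highest bidders and $\tau_j'$ the next highest bid. Charge *every* member of $B_j$ the smaller of its bid and $\tau_j'$.
3. **Display.** If $B_j$ has at most $b$ active items, display them all. Otherwise display the active items of $P_j$. Fill the other slots with the most relevant remaining items.

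---

For the analysis, fix an offline allocation that meets every target. Let $O_i$ be the set of queries it gives to $i$, and call $i$ an *owner* of these queries. Each query has at most $b$ owners. Define

$$Y_i=\sum_{j:\,i\in B_j}a_{ij},\qquad E_i=\sum_{j\notin O_i:\,i\in B_j}a_{ij},\qquad F_i=\sum_{j\in O_i:\,i\notin B_j}a_{ij},\qquad D_i=\sum_{j:\,i\in B_j\setminus P_j}a_{ij}.$$

These are the shortlisted mass, the extra mass, the forfeited mass and the mass shortlisted without priority. They satisfy

$$E_i,D_i\le Y_i,\qquad Y_i\ge M+E_i-F_i.\tag{1}$$

We want the extra mass to cover an item's losses. The next two lemmas bound the two sources of loss in terms of $Z=\sum_iw_i\Psi(E_i)$.

**Lemma 1.** $\sum_iw_i[\Psi(E_i+F_i)-\Psi(E_i)]\le Z/(W-1)$.

*Proof.* Consider the first auction. Let $y_i$ be the final counter, and let $\tilde E_i$ be the part of it raised on queries outside $O_i$. Then $\tilde E_i\le\min\{y_i,E_i\}$. By (C1), item $i$ pays at most $w_i[\Psi(\tilde E_i)-\Psi(0)]$ outside $O_i$. Whenever $\tau_j>0$, at least $(W-1)b$ non-owners pay $\tau_j$. Hence

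$$(W-1)\,b\sum_j\tau_j\le Z.\tag{2}$$

Item $i$ pays $w_i[\Psi(y_i)-\Psi(0)]$ in total, so it pays at least $w_i[\Psi(y_i)-\Psi(\tilde E_i)]$ on queries in $O_i$. On a query in $O_i$ where it is not shortlisted, $\tau_j$ is at least its bid. By (C2), these bids sum to at least $w_i[\Psi(y_i+F_i)-\Psi(y_i)]$. Therefore

$$\begin{aligned}\sum_{j\in O_i}\tau_j&\ge w_i[\Psi(y_i+F_i)-\Psi(\tilde E_i)]\\&\ge w_i[\Psi(\tilde E_i+F_i)-\Psi(\tilde E_i)]\\&\ge w_i[\Psi(E_i+F_i)-\Psi(E_i)],\end{aligned}$$

where the last two steps use monotonicity and (C2). The left side sums over $i$ to at most $b\sum_j\tau_j$, and (2) finishes the proof. □

The second auction is a version of the greedy covering rule of Koufogiannakis and Young (2013), and the next lemma adapts their charging argument.

**Lemma 2.** $\sum_iw_i\Psi(D_i)\le kZ$.

*Proof.* When the second auction is run, the owners pay at most $b\tau_j'$ together. Some non-owner is among the $b+1$ highest bidders and pays $\tau_j'$. So the total payment is at most $k$ times the payment of non-owners. By (C1), the final counters satisfy

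$$\sum_iw_i[\Psi(y_i')-\Psi(0)]\le k\sum_iw_i[\Psi(E_i)-\Psi(0)].$$

An item in $B_j\setminus P_j$ pays its full bid, so $y_i'\ge D_i$. The claim follows because $\Psi(0)>0$. □

### 4.2 Choosing the Potential

An item whose $D_i$ is large compared with $E_i$ needs overflows to be rare, which calls for a small activation probability. We choose $\Psi(E_i)$ to track the activation probability that the item can afford. Set

$$(\eta,\theta)=\begin{cases}\Big(\dfrac1{2s+4},\ \dfrac{\ln k+\eta}{b}\Big)&\text{if }b<L,\\[2mm](1/4,\ 0)&\text{if }b\ge L.\end{cases}$$

Let $\Lambda=\ln(4M)$. For $x\in[0,\Lambda]$, define

$$u(x)=\sqrt{u_0^2+2\theta(\Lambda-x)},\qquad\psi(x)=-u(x)+\frac x\Lambda-1.$$

The parameters of the ISA are

$$\Psi(y)=e^{\psi(\min\{\ln(1+y),\,\Lambda\})},\qquad W=1+\lceil10\Lambda/\eta\rceil,\qquad Q=1+\lceil u(0)-u_0\rceil.$$

**Lemma 3.** *The function $\psi$ is convex, with $\psi'=\theta/u+1/\Lambda$. The function $\Psi$ is positive, continuous, non-decreasing and concave.*

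*Proof.* Differentiation gives the formula for $\psi'$, and $\psi''=\theta^2/u^3\ge0$. Since $\theta<1$, $u\ge4$ and $\Lambda>2$, we have $0<\psi'\le3/4$ and $\psi''\le\psi'/16$. For $y<4M-1$, the function $\Psi$ is therefore increasing, and

$$\Psi''(y)=\frac{\Psi(y)}{(1+y)^2}\big(\psi''+(\psi')^2-\psi'\big)\le0.$$

From $4M-1$ onward, $\Psi$ is constant. □

Put $u_i=u(\min\{\ln(1+E_i),\Lambda\})$, so that $\Psi(E_i)\le e^{-u_i}$. Call item $i$ *good* if $Y_i\ge2M$, or if both of the following hold:

$$F_i<\tfrac12(1+E_i),\qquad1+D_i\le e^{bu_i}(1+E_i).\tag{3}$$

**Lemma 4.** $\sum_{i\text{ good}}w_i\Psi(E_i)\ge\eta Z/2$.

*Proof.* Consider the items that are not good. By (1), they have $E_i,D_i<2M$. Both $\frac32(1+E_i)$ and $1+D_i$ are then at most $4M=e^\Lambda$.

Suppose such an item violates the first condition in (3). Since $\psi'\ge1/\Lambda$,

$$\Psi(E_i+F_i)\ge(3/2)^{1/\Lambda}\,\Psi(E_i)\ge\Big(1+\frac2{5\Lambda}\Big)\Psi(E_i).$$

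By Lemma 1, these items contribute at most $\frac{5\Lambda Z}{2(W-1)}\le\eta Z/4$ to $Z$.

Suppose it violates the second condition. This is impossible when $b\ge L$, because then $e^{bu_i}\ge M^4>1+2M$. When $b<L$, convexity of $\psi$ gives

$$\ln\frac{\Psi(D_i)}{\Psi(E_i)}\ge\frac\theta{u_i}\ln\frac{1+D_i}{1+E_i}\ge\theta b=\ln k+\eta.$$

By Lemma 2, these items contribute at most $e^{-\eta}Z\le(1-3\eta/4)Z$. At least $\eta Z/2$ remains for the good items. □

**Lemma 5.** *A good item $i$ is served with probability at least $\Psi(E_i)/(24eQW)$.*

*Proof.* With probability $1/Q$ we have $h\in[u_i,u_i+1)$. Given this, $i$ is active with probability at least $e^{-u_i-1}/(12W)\ge\Psi(E_i)/(12eW)$. Condition on both events.

If $i\in B_j$, then $i$ misses query $j$ only when $i\notin P_j$ and at least $b$ other members of $B_j$ are active. The set $B_j$ is deterministic, so the latter event has probability at most

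$$\binom{Wb}{b}q^b\le(eWq)^b\le\tfrac14e^{-bh}.$$

By Markov's inequality, with probability at least $1/2$ the missed shortlisted mass is at most $\frac12e^{-bh}D_i$. Assume this happens. If $Y_i\ge2M$, the item receives at least $Y_i/2\ge M$. Otherwise, (1) and (3) show that it receives at least

$$M+E_i-F_i-\tfrac12(1+E_i)>M-1.$$

In both cases it is served. □

**Theorem 3.** *On feasible instances, the ISA is $(1-p,\alpha)$-competitive with $\alpha=\Omega(L^{-5/2}e^{-H})$. If $b\ge L$, one can take $\alpha=\Omega(p/L)$.*

*Proof.* Suppose step 3 reserves $g$ slots for active items. The page still contains the $b-g$ most relevant items, so it has at least a fraction $1-g/b$ of the best relevance. Since $\mathbb E[g]\le Wb\,\mathbb E[q]\le pb$, the relevance guarantee holds on every page.

Next, $Z\ge\Psi(0)\sum_iw_i=e^{-u(0)-1}\sum_iw_i$. By Lemmas 4 and 5, we can take

$$\alpha=\frac{\eta\,e^{-u(0)}}{48e^2QW}.\tag{4}$$

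If $b\ge L$, then $u(0)=\lambda+4$, $Q=1$ and $W=O(L)$. This gives $\alpha=\Omega(p/L)$, which implies the first bound because $p\ge e^{-H}$.

If $b<L$, then

$$2\theta\Lambda=\Big(1+\frac\eta{\ln k}\Big)\Big(s^2+\frac{2\ln4\,\ln k}{b}\Big)\le(1+\eta)^2(s+2)^2=(s+5/2)^2.$$

The triangle inequality in the plane gives

$$u(0)\le\sqrt{(\lambda+4)^2+(s+5/2)^2}\le H+5.$$

Moreover, $Q\le s+5$ and $W=O(L(s+1))$. So (4) is $\Omega\big(e^{-H}/(L(s+1)^3)\big)$, and $s^2\le2L$ completes the proof. □

## 5 Hard Instances

All instances in this section have unit weights, $v_{ij}=1$ and $C_i=M$. Relevance scores are zero unless stated otherwise.

We prove the bounds even for *fractional* algorithms. Such an algorithm chooses exposures $x_{ij}\in[0,1]$ with $\sum_{i\in N(j)}x_{ij}=b$, and it serves $i$ if $\sum_jx_{ij}>M-1$. This covers arbitrarily large targets. Indeed, repeat every query $K$ times and raise the targets to $KM$. Averaging over the copies turns an algorithm for the new instance into a fractional algorithm for the old one, with the same served items and relevance ratio. The bounds thus hold for fixed $M$ even as $\max v_{ij}/C_i\to0$.

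### 5.1 A Basic Instance for All Page Sizes

The first instance is a multi-scale version of the triangular instance of Karp, Vazirani, and Vazirani (1990).

**Theorem 4.** *For all $p$, $b$ and $M$, we have $\alpha^*(p,b,M)\le16p/\lfloor\log_2M\rfloor$.*

*Proof.* Let $R=\lfloor\log_2M\rfloor$ and $n_r=R-r+1$. There are $R^2$ groups of $b$ guaranteed items. In phase $r=1,\dots,R$, exactly $n_r^2$ groups are alive.

Phase $r$ consists of $(2n_r-1)2^r$ queries. Each retrieves all alive items and $b$ items without guarantees. The latter have equal relevance, scaled so that the optimal relevance of the phase is $1$. After the phase, a uniformly random set of $2n_r-1$ alive groups retires. Each retiring group then gets $M-2^r$ queries that retrieve only that group. The instance is feasible, since each retiring group can be given $2^r$ queries of phase $r$.

Let $p_t$ be the expected fraction of the slots of phase $t$ that go to guaranteed items. The relevance guarantee implies $\sum_tp_t\le pR$.

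Fix $t\le r$. A group alive in phase $t$ retires after phase $r$ with probability $(2n_r-1)/n_t^2$, whatever the algorithm does in phase $t$. The items that retire after phase $r$ therefore receive from phase $t$ an expected total exposure of

$$p_t\,b\,(2n_t-1)2^t\cdot\frac{2n_r-1}{n_t^2}\le4b\,p_t2^t.$$

To be served, such an item needs more than $2^r-1\ge2^{r-1}$ from phases $1,\dots,r$. The expected number of served items is thus at most

$$\sum_{r=1}^R\sum_{t\le r}8b\,p_t2^{t-r}\le16b\,pR.$$

Divide by the number $bR^2$ of guaranteed items. □

Theorems 3 and 4 together prove Theorem 2.

### 5.2 An Improved Instance for Short Pages

Now the contested queries retrieve only $k=b+1$ items, so the algorithm just has to decide which one to leave out. A hidden set containing a fraction $1/k$ of the items supplies one member of every such query. The offline solution always leaves out that member. We show that an online algorithm must repeatedly leave out almost every item.

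**The gadget.** Fix positive integers $m$, $T$ and $d$. The items are the pairs $(c,z)\in\mathbb Z_k\times[m]^T$. Draw independent, uniformly random functions $\sigma_1,\dots,\sigma_T:[m]\to\mathbb Z_k$.

In round $t=1,\dots,T$, partition the items into *blocks* by fixing all coordinates of $z$ except $z_t$. Give $(c,z)$ the *color* $c+\sigma_t(z_t)$. Each block then has $m$ items of each of the $k$ colors. A *rainbow set* is a subset of a block with exactly one item of each color. For every rainbow set, issue a batch of $kd$ queries that retrieve exactly that set.

Each item appears in $kdTm^b$ queries of the gadget. The hidden set is

$$V=\Big\{(c,z):c+\sum_{t=1}^T\sigma_t(z_t)=0\Big\}.$$

It contains a fraction $1/k$ of the items. Within a block, the displayed sum differs from the color by a constant. Hence every rainbow set contains exactly one member of $V$.

Say that a retrieved item $i$ *misses* the amount $1-x_{ij}$ on query $j$. *Mark* an item once it misses a total of at least $d$ in a single batch.

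**Lemma 6.** *For every fractional online algorithm, the expected fraction of unmarked items at the end of the gadget is at most $k/m+e^{-T/(2k)}$.*

*Proof.* The $k$ members of a rainbow set miss a total of $kd$ in its batch, so one of them is marked. It follows that, after round $t$, every block of that round has a color whose items are all marked. Otherwise we could form a rainbow set of unmarked items.

Condition on the algorithm's random bits and on everything before round $t$. Fix a block of round $t$ with $X$ unmarked items, and let $X_\gamma$ count those that get color $\gamma$. The function $\sigma_t$ is still uniformly random. So $X_\gamma$ is a sum of $m$ independent Bernoulli variables, one for each value of $z_t$. Its mean is $X/k$ and its variance is at most $X/k$. Therefore

$$\mathbb E\min_\gamma X_\gamma\ge\frac Xk-\mathbb E\sqrt{\sum_\gamma\Big(X_\gamma-\frac Xk\Big)^2}\ge\frac Xk-\sqrt X\ge\frac X{2k}-\frac k2.$$

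The second step is Jensen's inequality and the third is the AM–GM inequality.

At most $X-\min_\gamma X_\gamma$ items of the block stay unmarked. A block has $km$ items, so the expected unmarked fraction $\rho_t$ after round $t$ satisfies

$$\rho_t\le\Big(1-\frac1{2k}\Big)\rho_{t-1}+\frac1{2m}.$$

Iterating from $\rho_0=1$ proves the lemma. □

We now apply the gadget recursively to its hidden set. The batch size grows so that a mark outweighs everything an item could have collected earlier.

**Lemma 7.** *Let $R,T,m_0,\dots,m_{R-1}$ be positive integers with $\prod_{r<R}(1+kTm_r^b)\le M/2$. Then*

$$\alpha^*(p,b,M)\le\sum_{r=0}^{R-1}k^{-r}\Big(\frac k{m_r}+e^{-T/(2k)}\Big)+2p\,k^{-R}.$$

*Proof.* Start with a set $U_0$ of $n=bk^R\prod_rm_r^T$ guaranteed items. Define $\Delta_0=0$ and

$$\Delta_{r+1}+1=(\Delta_r+1)(1+kTm_r^b).$$

By assumption, $\Delta_R+1\le M/2$.

At the start of phase $r=0,\dots,R-1$, we have a set $U_r$ of $n/k^r$ items, each of which has appeared in $\Delta_r$ queries. Partition $U_r$ by a fixed rule into copies of the gadget with $m=m_r$ and $d=\Delta_r+1$. Run these copies with fresh randomness and fresh marks. Each item appears in $\Delta_{r+1}-\Delta_r$ new queries. Let $U_{r+1}$ be the union of the hidden sets.

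Each item of $U_r\setminus U_{r+1}$ then gets $M-(\Delta_{r+1}-\Delta_r)$ private queries and never appears again. A private query retrieves that item and $b-1$ items without guarantees.

After the last phase, divide $U_R$ into groups of $b$ items. Each group gets $M$ final queries, which retrieve the group and $b$ items of relevance $1$ without guarantees.

The instance is feasible. On each gadget query of phase $r$, display the $b$ retrieved items outside $U_{r+1}$. Together with its private queries, each item of $U_r\setminus U_{r+1}$ then gets $M$ impressions. The items of $U_R$ get theirs from the final queries.

Now consider an online algorithm. An item of $U_r\setminus U_{r+1}$ appears in $M+\Delta_r$ queries altogether. If it is marked in phase $r$, it receives at most $M-1$ and is not served. By Lemma 6, the expected number of served items in $U_r\setminus U_{r+1}$ is at most $nk^{-r}(k/m_r+e^{-T/(2k)})$.

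All relevance comes from the final queries. The relevance guarantee therefore limits the expected total exposure of $U_R$ on these queries to $pM|U_R|$. To be served, an item of $U_R$ needs more than $M-1-\Delta_R\ge M/2$ of this exposure. So at most $2p|U_R|$ such items are served in expectation. Summing and dividing by $n$ gives the claim. □

**Theorem 5.** *For all $p$, $b$ and $M$, we have $\alpha^*(p,b,M)=O(L^3e^{-H})$.*

*Proof.* Theorem 4 suffices whenever $p=O(L^2e^{-H})$. We first dispose of two such cases. If $b\ge L$, then $s^2\le2\ln(L+1)$. Using $s\le(1+s^2)/2$, we get

$$p\le e^{s-H}\le\sqrt e\,(L+1)\,e^{-H}.$$

If $H-\lambda\le1$, then $p\le e^{1-H}$.

Assume now that $b<L$ and $H-\lambda>1$. Then $k\le2L$ and

$$H\le H+\lambda=\frac{s^2}{H-\lambda}\le2L.$$

Set

$$T=\lceil4kL\rceil,\qquad\delta=\ln2+\frac{\ln(4kT)}b,\qquad A=H-\delta-\ln k.$$

Since $k^{2/b}\le4$, we have

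$$e^{-A}=2k\,(4kT)^{1/b}e^{-H}=O(kL)\,e^{-H}.\tag{5}$$

If $A\le\lambda$, then $p\le e^{-A}$ and Theorem 4 again suffices. Otherwise, put $\mu_r=A-r\ln k$, and let $R\ge1$ be the least integer with $\mu_R\le\lambda$. For $r<R$, choose $m_r=\lceil e^{\mu_r}\rceil\le2e^{\mu_r}$.

We check the hypothesis of Lemma 7. For each $r<R$,

$$2(1+kTm_r^b)\le4kTm_r^b\le e^{b(\mu_r+\delta)}.$$

The $R$ intervals $[\mu_r+\delta,\ \mu_r+\delta+\ln k]$ are non-overlapping and lie in $[\lambda,H]$. Hence

$$\sum_{r<R}b(\mu_r+\delta)\le\frac b{\ln k}\int_\lambda^Hx\,dx=\frac{b\,s^2}{2\ln k}=L.$$

So $2^R\prod_{r<R}(1+kTm_r^b)\le M$, as required. The same intervals show that $R\ln k\le H-\lambda\le s$, and thus $R=O(\sqrt{L/k})$.

It remains to evaluate the bound in Lemma 7. We have $e^{-T/(2k)}\le e^{-H}\le e^{-\mu_r}$ and $k^{-r}e^{-\mu_r}=e^{-A}$. Also, $pk^{-R}=e^{\mu_R-\lambda-A}\le e^{-A}$. With (5), this gives

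$$\alpha^*\le\big((k+1)R+2\big)e^{-A}=O\big((kL)^{3/2}\big)e^{-H}=O(L^3)\,e^{-H}.\qquad\square$$

Theorems 3 and 5 together prove Theorem 1.

## 6 Additional Related Work

The closest all-or-nothing problem is online set packing (Emek et al. 2012), in which a set counts only if it receives all its elements. It has also been studied with redundancy, where a prescribed fraction of the elements may be lost (Mansour, Patt-Shamir, and Rawitz 2012; Rabinowitz and Rawitz 2021). These papers consider overloaded instances, and their ratios depend on quantities such as the set size and the number of sets competing for an element. Our sampling step follows their idea of committing to random priorities or eliminations in advance. In our problem the instance is feasible, the competition for a query is unbounded, and the number of queries an item can afford to miss is unknown. Contracts with penalties or quantity requirements in advertising are studied by Feige et al. (2008) and Alaei et al. (2009).

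Discounting a bid according to a counter is standard in online allocation (Mehta et al. 2007; Devanur and Jain 2012), and Lemma 2 is essentially due to Koufogiannakis and Young (2013). Theorem 4 retires items and then compensates them, a pattern also found in the lower bounds for online Nash welfare of Banerjee et al. (2022). The gadget joins pieces whose relative colors are not yet known, as in lower bounds for online coloring (Bean 1976). To our knowledge, the trade-off in Theorems 1 and 2 is new, including its single-objective case $p=1$.

## 7 Conclusions

The constant ratio for total delivery in traffic shaping cannot be extended to individual guarantees, even when all of them are feasible and relevance is ignored. The best possible fraction is $e^{-H}$ up to factors polylogarithmic in $M$, and it is $\Theta(p/\ln M)$ once a page has at least $\ln M$ slots. These are worst-case asymptotic results. The constants have not been optimized, and for moderate $M$ the polylogarithmic gap in Theorem 1 can exceed the main term. Closing that gap is open, as are the cases of unequal page sizes and of instances in which only some guarantees can be met.

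## References

Agarwal, D.; Chen, B.-C.; Elango, P.; and Wang, X. 2012. Personalized click shaping through Lagrangian duality for online recommendation. In *SIGIR*.

Alaei, S.; Arcaute, E.; Khuller, S.; Ma, W.; Malekian, A.; and Tomlin, J. 2009. Online allocation of display advertisements subject to advanced sales contracts. In *Workshop on Data Mining and Audience Intelligence for Advertising*.

Banerjee, S.; Gkatzelis, V.; Gorokh, A.; and Jin, B. 2022. Online Nash social welfare maximization with predictions. In *SODA*.

Bean, D. R. 1976. Effective coloration. *Journal of Symbolic Logic* 41(2).

Devanur, N. R.; and Jain, K. 2012. Online matching with concave returns. In *STOC*.

Emek, Y.; Halldórsson, M. M.; Mansour, Y.; Patt-Shamir, B.; Radhakrishnan, J.; and Rawitz, D. 2012. Online set packing. *SIAM Journal on Computing* 41(4).

Esfandiari, H.; Korula, N.; and Mirrokni, V. 2016. Bi-objective online matching and submodular allocations. In *NIPS*.

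Feige, U.; Immorlica, N.; Mirrokni, V.; and Nazerzadeh, H. 2008. A combinatorial allocation mechanism with penalties for banner advertising. In *WWW*.

Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

Koufogiannakis, C.; and Young, N. E. 2013. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica* 66(1). arXiv:0807.0644.

Mansour, Y.; Patt-Shamir, B.; and Rawitz, D. 2012. Overflow management with multipart packets. *Computer Networks* 56(15).

Mehta, A.; Saberi, A.; Vazirani, U.; and Vazirani, V. 2007. AdWords and generalized online matching. *Journal of the ACM* 54(5).

Rabinowitz, A.; and Rawitz, D. 2021. Overflow management with self-eliminations. In *ALGOSENSORS*.

Shah, P.; Soni, A.; and Chevalier, T. 2017. Online ranking with constraints: A primal-dual algorithm and applications to web traffic-shaping. In *KDD*.

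Sun, L.; Weng, C.; Huo, C.; Ren, W.; Zhang, G.; and Li, X. 2021. Traffic shaping in e-commercial search engine: Multi-objective online welfare maximization. In *AAAI*.
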